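\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bl}{\bm{\ell}}

\begin{document}
\title{On Secure Exact Repair in Heterogeneous Multi-Site Networks: A Threshold for the Optimality of Repair-by-Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Liu, Shum and Yeung showed that the tradeoff of a homogeneous $(n,n-1,n-1)$ exact-repair system collapses to its minimum bandwidth point once the repairs of about a quarter of the nodes are wiretapped. We ask whether the collapse survives when node sizes, link capacities and topology are no longer uniform. In our model, sites of identical nodes are joined along an arbitrary graph $G$ by links with symmetric capacities. A node is repaired from the neighboring sites, and the file is read from any $n-1$ nodes. We prove that $G$ has a threshold $\hat p(G)$ such that, if at least this fraction of every site is wiretapped, repair-by-transfer is optimal among all codes for all site sizes, node sizes and link capacities. The secrecy capacity is then the value of an explicit linear program. For any smaller fraction the statement is false. The threshold equals $1/4$ if $G$ has a triangle, is at most $\sqrt5-2$ otherwise, and is zero if $G$ is bipartite.
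\end{abstract}

\section{Introduction}
Regenerating codes \cite{Dimakis} trade the size of a storage node against the traffic needed to rebuild it. Pawar \textit{et al.} \cite{Pawar} added an eavesdropper who records everything sent to $\ell$ nodes during their repair. This changes the shape of the exact-repair tradeoff. For some parameters, the secure minimum bandwidth code of \cite{SRK} also minimizes the storage, so that nothing is left to trade \cite{Tandon,Shao}. Ye, Liu, Shum and Yeung \cite{YLSY} proved that for $k=d=n-1$ this happens exactly when $\ell\ge\lceil (d-1)/4\rceil$. The optimal code can then be taken to be a \emph{repair-by-transfer} code \cite{RBT}: every symbol is held by two nodes, and repair is copying. For smaller $\ell$, layered and determinant codes save storage \cite{Shao,Elmahdy}. Without an eavesdropper, Tian \cite{Tian} recently showed that those codes are optimal for $k=d$.

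These results concern identical nodes and identical links, and the converse in \cite{YLSY} uses this symmetry throughout. Much less is known without it. Ernvall \textit{et al.} \cite{Ernvall} bound a heterogeneous system by the homogeneous one with the averaged parameters. Secure clustered systems are treated in \cite{Choi,Prakash} by cut-set arguments, and the bound in \cite{Prakash} is attained at the minimum bandwidth point. Agarwal and Mazumdar \cite{Agarwal} give bounds for repair on a graph against an eavesdropper who reads stored data. With no eavesdropper and no bandwidth limit, the capacity of a graph is its guessing number \cite{Riis,Mazumdar}. Shannon-type inequalities do not determine this number \cite{Baber}, and replication along edges can be suboptimal even for triangle-free graphs \cite{CDR}.

We ask whether the collapse found in \cite{YLSY} depends on symmetry. \emph{Is there a wiretapped fraction that makes repair-by-transfer optimal whatever the node sizes, the link capacities and the topology are?} We study networks of sites, in which helpers come from other sites, links have the same capacity in both directions, and $k=n-1$. For these networks the answer is yes, and the least such fraction of each site is $1/4$. Above it we obtain the exact secrecy capacity of every network, with nonlinear codes allowed.

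The main step is a domination theorem. It turns one inequality about the \emph{total} storage into a single repair-by-transfer code that needs no more room at any node or on any link than a given code, and is at least as good against all sufficiently strong eavesdroppers at once. As a result, every graph has its own exact threshold. We show that triangles are responsible for the value $1/4$: without them the threshold is at most $\sqrt5-2$, although it can be positive. For bipartite graphs it is zero, which gives the secrecy capacity for an arbitrary family of wiretap sets when each site is one node.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:threshold} proves the domination theorem and the capacity formula. Section~\ref{sec:value} evaluates the threshold and treats links inside a site approximately. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem statement and notations}
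\label{sec:problem}
Let $G=(\cV,\cE)$ be a simple graph on $\cV=[m]:=\{1,\ldots,m\}$, whose vertices are called \emph{sites}. Site $i$ consists of $n_i\ge1$ nodes, each with storage capacity $\alpha_i$. The set of all $n=\sum_i n_i$ nodes is $\cN$. For $ij\in\cE$, each node of site $i$ is joined to each node of site $j$ by a link of capacity $\beta_{ij}=\beta_{ji}$. There are no other links, except in Section~\ref{subsec:inside}.

The \emph{profile} of a set $L\subseteq\cN$ is the vector $\bl=(\ell_i)$, where $\ell_i$ is the number of nodes of $L$ in site $i$. A nonempty set $\Lambda$ of profiles is given, and the eavesdropper Eve may choose any $L$ whose profile lies in $\Lambda$.

\begin{definition}
A \emph{secure code} of scale $N>0$ maps a uniform message $M$ and an independent uniform key to node contents $W_v$, $v\in\cN$. For each link $vv'$ it specifies repair data $S_v^{v'}$, a function of $W_v$, and likewise $S_{v'}^v$. If $v$ is in site $i$ and $v'$ is in site $j$, the alphabets of $W_v$ and $S_v^{v'}$ have at most $2^{N\alpha_i}$ and $2^{N\beta_{ij}}$ elements. Write $S^v$ for all the data sent to $v$, and $S^L:=(S^v:v\in L)$. We require:
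\begin{itemize}
\item (Reconstruction) $H(M|W_{\cN})=0$;
\item (Regeneration) $H(W_v|S^v)=0$ for all $v$;
\item (Security) $I(M;S^L)=0$ for every $L$ with profile in $\Lambda$.
\end{itemize}
The \emph{secrecy capacity} $C_s$ is the supremum of $H(M)/N$.
\end{definition}
Since a missing node can be regenerated, any $n-1$ nodes recover the file. Thus the model corresponds to the case $k=n-1$ of \cite{YLSY}.

Define the \emph{transfer rate}
\begin{equation}
\label{eq:LP}
C_T:=\max_{x}\ \min_{\bl\in\Lambda}\ \sum_{ij\in\cE}(n_i-\ell_i)(n_j-\ell_j)\,x_{ij},
\end{equation}
where there is one variable $x_{ij}=x_{ji}$ per edge, subject to
\begin{equation}
\label{eq:constraints}
0\le x_{ij}\le\beta_{ij},\qquad \sum_{j:\,ij\in\cE}n_jx_{ij}\le\alpha_i .
\end{equation}
The construction of \cite{Pawar} shows that $C_s\ge C_T$. Place $\lfloor rx_{ij}\rfloor$ symbols of a large field $\mathbb F$ on each link between sites $i$ and $j$, and store them at both ends. Eve sees only the symbols on links that meet $L$. An MDS coset code \cite{OW} therefore hides as many symbols as she misses in the worst case. Take $N=r\log|\mathbb F|$ and let $r\to\infty$. Our question is when $C_s=C_T$.

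For the converse it is convenient to forget the message.
\begin{definition}
A \emph{repair system} on $G$ is a family of finite random variables $W_i$, $S_i^j$ $(i,j\in\cV)$ such that $S_i^j$ is constant unless $ij\in\cE$, and
\[H(S_i^j|W_i)=0,\qquad H(W_j|S^j)=0,\qquad\text{where } S^j:=(S_i^j:i\in\cV).\]
\end{definition}
Sets used as indices denote tuples; for example, $S_i^A=(S_i^j:j\in A)$. We write $W:=W_{\cV}$ and
\[f(L):=H(W|S^L)=H(W)-H(S^L).\]
No uniformity is assumed, so a repair system remains one after conditioning on an event of positive probability.

Throughout, $\E$ averages over random index sets, which are independent of the variables inside the entropies. The set $R_p\subseteq\cV$ contains each vertex independently with probability $p$, and $q:=1-p$. The set $R_{\bl}$ contains vertex $i$ independently with probability $\ell_i/n_i$.

\begin{definition}
A number $p\in[0,1]$ is \emph{admissible} for $G$ if every repair system on $G$ satisfies
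\begin{equation}
\label{eq:adm}
\E f(R_p)\le\frac{q^2}{2}\sum_{i}H(W_i).
\end{equation}
The \emph{threshold} $\hat p(G)$ is the least admissible number.
\end{definition}
The least one exists because the admissible numbers form a closed set containing $1$. Equality holds in \eqref{eq:adm} when independent symbols are replicated along edges.

We will use the following standard form of the inequalities of Han and Shearer.
\begin{lemma}
\label{lem:han}
(a) If a random set $A\subseteq J$ contains each element with probability $p$, then $\E H(Y_J|Y_A,Q)\le qH(Y_J|Q)$ for all random variables $Y_j$ and $Q$.

(b) Partition the vertices of a repair system into classes. Let $L$ be a random set whose intersections with the classes are independent, and which contains each vertex of class $C$ with probability $p_C$. Let $L'$ be a union of classes, chosen independently with probabilities $p_C$. Then $\E f(L)\le\E f(L')$.
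\end{lemma}
\begin{proof}
Order $J$. The chain rule gives $H(Y_J|Y_A,Q)\le\sum_{j\notin A}H(Y_j|Y_{<j},Q)$, and averaging proves (a). For fixed $L\setminus C$, part (a) gives $\E H(S^{L\cap C}|S^{L\setminus C})\ge p_CH(S^C|S^{L\setminus C})$. Hence replacing $L\cap C$ by an independent all-or-nothing choice does not increase $\E H(S^L)$. Doing so for each class proves (b).
\end{proof}

The next lemma links the worst-case eavesdropper on nodes to a random one on sites.
\begin{lemma}
\label{lem:reduction}
(a) A secure code of scale $N$ yields a repair system on $G$ with
\begin{equation}
\label{eq:sizes}
H(W_i)\le Nn_i\alpha_i,\qquad H(S_i^j)\le Nn_in_j\beta_{ij},
\end{equation}
and $H(M)\le\E f(R_{\bl})$ for every $\bl\in\Lambda$.

(b) If a repair system on $G$ satisfies \eqref{eq:sizes} with $N=1$, then $C_s\ge\min_{\bl\in\Lambda}\E f(R_{\bl})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
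\end{proof}

\section{Threshold for an arbitrary graph}
\label{sec:threshold}
The number $\hat p(G)$ was defined by one inequality, in which all sites have the same weight and no link appears. It nevertheless governs every network built on $G$.

\begin{theorem}
\label{thm:main}
Let $G$ be any simple graph.
\begin{enumerate}
\item If $\ell_i\ge\hat p(G)\,n_i$ for all $i$ and all $\bl\in\Lambda$, then $C_s=C_T$ for all $\alpha_i$ and all $\beta_{ij}=\beta_{ji}$.
\item If $\Lambda$ consists of one profile with $\ell_i=pn_i$ for all $i$, where $p<\hat p(G)$, then $C_s>C_T$ for some $\alpha_i$ and $\beta_{ij}=\beta_{ji}$.
\end{enumerate}
\end{theorem}

Part 1 rests on the following domination theorem.
\begin{theorem}
\label{thm:dom}
Let $p$ be admissible for $G$. For every repair system on $G$ there are weights $\xi_{ij}=\xi_{ji}\ge0$, $ij\in\cE$, such that
\begin{equation}
\label{eq:xi}
\sum_{j:\,ij\in\cE}\xi_{ij}\le H(W_i),\qquad \xi_{ij}\le b_{ij}:=\max\{H(S_i^j),H(S_j^i)\},
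\end{equation}
and, simultaneously for all $T\subseteq\cV$,
\begin{equation}
\label{eq:dom}
\E f(T\cup R_p)\le q^2\sum_{ij\in\cE:\ i,j\notin T}\xi_{ij}.
\end{equation}
\end{theorem}
\begin{remark}
The right-hand side of \eqref{eq:dom} is the value of the left-hand side for the system that replicates $\xi_{ij}$ independent bits along each edge. The weights depend on the repair system but not on $T$.
\end{remark}

We prove Theorem~\ref{thm:dom} in Subsections~\ref{subsec:approach} and \ref{subsec:dom}, and then the two parts of Theorem~\ref{thm:main}.

\subsection{Our approach}
\label{subsec:approach}
By duality, the problem is to bound $\E f$ when storage at vertex $i$ has an arbitrary price $y_i$. We sort the vertices by price and cut the sorted list into blocks. Inside a block we use \eqref{eq:adm}, which charges the two ends of an edge equally. Between blocks we charge only the expensive end. The cuts are then randomized so that each end pays in proportion to its price.

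For a given numbering of the vertices, put
\[e_{ij}:=H\big(S_i^j\,\big|\,S_i^{[j-1]}\big).\]
Then
\begin{equation}
\label{eq:e}
\sum_je_{ij}\le H(W_i),\qquad e_{ij}\le H(S_i^j).
\end{equation}
An \emph{interval partition} divides $[m]$ into blocks of consecutive integers. Given one, let $w_{ij}$ be $1$, $\frac12$ or $0$ according as the block of $j$ precedes, equals or follows the block of $i$.

\begin{lemma}
\label{lem:blocks}
If $p$ is admissible for $G$, then for every repair system, interval partition and $T\subseteq\cV$,
\[\E f(T\cup R_p)\le q^2\sum_{i\notin T}\sum_{j\notin T}w_{ij}e_{ij}.\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

The numbers $e_{ij}$ depend neither on the partition nor on $T$, so these bounds can be averaged. The required distribution comes from P\'olya's representation of convex functions \cite{Polya}, in the form of the random grids of \cite{RR}.

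\begin{lemma}
\label{lem:grid}
For $0<y_1\le\cdots\le y_m$ there is a random interval partition with $\E w_{ij}=y_i/(y_i+y_j)$ for all $i,j$.
\end{lemma}
\begin{proof}
The function $\varphi(t)=2/(1+e^t)$ is convex on $[0,\infty)$, and $\varphi(t)=\int_t^\infty(s-t)\varphi''(s)\,ds$. Putting $t=0$ shows that $s\varphi''(s)$ is a probability density on $(0,\infty)$. Draw $s$ from it, and cut the real line into cells of length $s$ with a uniformly random shift. Group the vertices by the cell containing $\ln y_i$. For $i\le j$ and $t=\ln(y_j/y_i)$, the two vertices share a block with probability
\[\int_t^\infty\Big(1-\frac ts\Big)s\varphi''(s)\,ds=\varphi(t)=\frac{2y_i}{y_i+y_j}.\]
Now $\E w_{ij}$ is half of this probability, and $w_{ji}=1-w_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}
\label{subsec:dom}
The nonnegative weights satisfying \eqref{eq:xi} form a polytope. By the minimax theorem, it suffices to show for every random set $T$, independent of $R_p$, that
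\begin{equation}
\label{eq:goal}
\E f(T\cup R_p)\le\max_\xi\sum_{ij\in\cE}c_{ij}\xi_{ij},\qquad c_{ij}:=q^2\Pr\{i,j\notin T\}.
\end{equation}
By linear programming duality, this maximum is the infimum of $\sum_iy_iH(W_i)+\sum_{ij\in\cE}z_{ij}b_{ij}$ over all $y_i>0$ and $z_{ij}\ge0$ with
\begin{equation}
\label{eq:dual}
y_i+y_j+z_{ij}\ge c_{ij},\qquad ij\in\cE.
\end{equation}
Fix such $y$ and $z$, and number the vertices so that $y_1\le\cdots\le y_m$. Average Lemma~\ref{lem:blocks} over $T$ and over an independent partition from Lemma~\ref{lem:grid}. Since $e_{ij}=0$ unless $ij\in\cE$, we obtain
\begin{align*}
\E f(T\cup R_p)&\le\sum_{ij\in\cE}c_{ij}\,\frac{y_ie_{ij}+y_je_{ji}}{y_i+y_j}\\
&\overset{\text{(a)}}{\le}\sum_iy_i\sum_je_{ij}+\sum_{ij\in\cE}z_{ij}\,\frac{y_ie_{ij}+y_je_{ji}}{y_i+y_j}\\
&\overset{\text{(b)}}{\le}\sum_iy_iH(W_i)+\sum_{ij\in\cE}z_{ij}b_{ij},
\end{align*}
where (a) uses \eqref{eq:dual} and (b) uses \eqref{eq:e}. This proves \eqref{eq:goal}.\hfill$\square$

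\subsection{$\ell_i\ge\hat p(G)n_i$ implies that $C_s=C_T$}
Take a secure code of scale $N$ and the repair system of Lemma~\ref{lem:reduction}(a). Let $\xi$ be given by Theorem~\ref{thm:dom} with $p=\hat p(G)$. By \eqref{eq:sizes} and \eqref{eq:xi}, the numbers $x_{ij}:=\xi_{ij}/(Nn_in_j)$ satisfy \eqref{eq:constraints}.

Let $\bl\in\Lambda$. Since $\ell_i/n_i\ge p$, there is a random set $T$, independent of $R_p$, such that $T\cup R_p$ is distributed as $R_{\bl}$. Averaging \eqref{eq:dom} over $T$ gives
\[H(M)\le\E f(R_{\bl})\le\sum_{ij\in\cE}\Big(1-\frac{\ell_i}{n_i}\Big)\Big(1-\frac{\ell_j}{n_j}\Big)\xi_{ij}
=N\sum_{ij\in\cE}(n_i-\ell_i)(n_j-\ell_j)x_{ij}.\]
The same $x$ serves every $\bl\in\Lambda$, so $H(M)/N\le C_T$. This proves part 1 of Theorem~\ref{thm:main}.

\subsection{$p<\hat p(G)$ allows $C_s>C_T$}
Since $p$ is not admissible, some repair system violates \eqref{eq:adm}. Set $\alpha_i=H(W_i)/n_i$ and $\beta_{ij}=b_{ij}/(n_in_j)$. Any $x$ satisfying \eqref{eq:constraints} has $\sum_{ij\in\cE}n_in_jx_{ij}\le\frac12\sum_in_i\alpha_i$. Together with Lemma~\ref{lem:reduction}(b), this gives
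\[C_T\le\frac{q^2}{2}\sum_iH(W_i)<\E f(R_p)\le C_s,\]
which proves part 2 of Theorem~\ref{thm:main}.

\section{Value of the threshold}
\label{sec:value}
\subsection{Main results}
A \emph{homomorphism} of graphs is a map of vertices that sends edges to edges. Every bipartite graph, and every cycle of length at least four, has a homomorphism to the pentagon.

\begin{theorem}
\label{thm:value}
Let $G$ be a simple graph.
\begin{enumerate}
\item If $G$ contains a triangle, then $\hat p(G)=1/4$.
\item If $G$ is triangle-free, then $\hat p(G)\le\sqrt5-2<0.237$.
\item If $G$ has a homomorphism to $G'$, then $\hat p(G)\le\hat p(G')$. If $G$ has a homomorphism to the pentagon, then $\hat p(G)=0$.
\item The Clebsch graph is triangle-free and has $\hat p(G)>1/33$.
\end{enumerate}
\end{theorem}

We note three consequences before giving the proof.
\begin{enumerate}
\item If every profile in $\Lambda$ covers at least a quarter of each site, then \eqref{eq:LP} is the secrecy capacity on every graph. This includes an eavesdropper who holds a quarter of each site together with some further nodes, or whole sites, of her choice.

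\item Let $G$ have a homomorphism to the pentagon and let all $n_i=1$. Then $\Lambda$ is an arbitrary family of wiretap sets, and $C_s=C_T$. Suppose in addition that $G$ is $d$-regular and edge-transitive, that all nodes have capacity $\alpha$ and all links capacity $\beta$, and that Eve chooses any $\ell$ nodes. Averaging $x$ over the automorphisms of $G$ gives
\[C_s=\min\{\alpha/d,\beta\}\cdot\min_{|L|=\ell}|\{ij\in\cE:i,j\notin L\}|.\]
So the tradeoff has a single corner point for every $\ell$ at which the capacity is positive.

\item Let $\Lambda=\{\bl\}$, and let sites $1,2,3$ form a triangle with
\begin{equation}
\label{eq:odds}
\sum_{i=1}^3\frac{\ell_i}{n_i-\ell_i}<1.
\end{equation}
This holds whenever all three are wiretapped below a quarter. Then $C_s>C_T$ for some capacities. Indeed, consider the \emph{parity system}, which is one block of the layered code used in \cite{YLSY}. The three vertices hold uniform bits with sum zero and send them in full to each other, and all other variables are constant. Give each of the three sites a total storage of one bit, the other sites none, and the links ample capacity. With $q_i=1-\ell_i/n_i$, Lemma~\ref{lem:reduction}(b) gives $C_s\ge2q_1q_2q_3$, while
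\[C_T=\max\big\{q_1q_2,\ q_1q_3,\ q_2q_3,\ \tfrac12(q_1q_2+q_1q_3+q_2q_3)\big\}.\]
Condition \eqref{eq:odds} says that $\sum_i1/q_i<4$, and it forces every $q_i>1/2$. Hence $2q_1q_2q_3>C_T$.
\end{enumerate}

\subsection{Graphs with a triangle}
For the parity system, $\E f(R_p)=2q^3$ and $\sum_iH(W_i)=3$. So no $p<1/4$ is admissible when $G$ has a triangle.

It remains to show that $1/4$ is admissible for every graph. This is the counterpart, for independent wiretapping, of the converse in \cite[Theorem~1]{YLSY}. It uses the same entropy inequality, restated below without symmetry. Independence lets us replace the discrete combination of bounds in \cite{YLSY} by a differentiation.

\begin{lemma}[cf.\ {\cite[Lemma~1]{YLSY}}]
\label{lem:six}
Every repair system satisfies $6H(W)\le2\sum_jH(W_j)+\sum_jH(S^j)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:six}.
\end{proof}

For $t\in[0,1]$ write $R_t^j:=R_t\setminus\{j\}$ and $R_t^{ij}:=R_t\setminus\{i,j\}$, and define the polynomials
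\[F(t):=\E f(R_t),\qquad D(t):=\sum_j\E H(S^j|S^{R_t^j}),\qquad A(t):=\sum_j\E H(W_j|S^{R_t^j}).\]
For any set function $g$, we have $\frac{d}{dt}\E g(R_t)=\sum_j\E[g(R_t\cup\{j\})-g(R_t^j)]$. Therefore $F'=-D$, and
\[-A'(t)=\sum_{i\ne j}\E I(W_i;S^j|S^{R_t^{ij}})\ge\sum_{i\ne j}\E H(S_i^j|S^{R_t^{ij}}).\]
If $i\in R_t^j$, then $S^{R_t^j}$ determines $W_i$ and hence $S_i^j$. Subadditivity thus gives
\begin{equation}
\label{eq:flow}
D(t)\le(1-t)\sum_{i\ne j}\E H(S_i^j|S^{R_t^{ij}})\le-(1-t)A'(t).
\end{equation}
Next apply Lemma~\ref{lem:six} conditionally on $S^{R_t}$. The terms with $j\in R_t$ vanish, so
\begin{equation}
\label{eq:six}
6F\le(1-t)(2A+D).
\end{equation}
Now consider
\[\Psi(t):=\frac{1-4t}{(1-t)^2}A(t)+\frac{6t}{(1-t)^3}F(t).\]
For $0\le t\le1/4$, first \eqref{eq:flow} and then \eqref{eq:six} give
\begin{align*}
\Psi'&=\frac{1-4t}{(1-t)^2}A'-\frac{2(1+2t)}{(1-t)^3}A-\frac{6t}{(1-t)^3}D+\frac{6(1+2t)}{(1-t)^4}F\\
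&\le\frac{1+2t}{(1-t)^4}\big(6F-(1-t)(2A+D)\big)\le0.
\end{align*}
Hence $\frac{32}{9}F(\frac14)=\Psi(\frac14)\le\Psi(0)=\sum_jH(W_j)$. This is \eqref{eq:adm} for $p=1/4$, and part 1 of Theorem~\ref{thm:value} follows.

\subsection{Triangle-free graphs}
Couple the sets $R_t$ by taking independent uniform $\tau_i\in[0,1]$ and $R_t=\{i:\tau_i\le t\}$. Fix $p<1$ and put $\Sigma:=\sum_jH(W_j)$. Define
\[\gamma(t):=\sum_{i\ne j}\E H\big(S_i^j\big|S_i^{R_t^j}\big),\qquad
a(t):=\sum_j\E H\big(W_j\big|S_j^{R_t}\big),\]
and, for $t\ge p$,
\[\eta(t):=\sum_j\E H\big(S_j^{R_t}\big|W_{R_t^j},S^{R_p^j}\big),\qquad
\epsilon(t):=\sum_{j\ne k}\E H\big(S_j^k\big|W_k,W_{R_t^{jk}},S^{R_p^{jk}}\big).\]
The functions $\gamma$ and $\epsilon$ are nonincreasing. Also $a(0)=\Sigma$ and $a'=-\gamma$. Subadditivity gives
\begin{equation}
\label{eq:easy}
D(t)\le(1-t)\gamma(t),\qquad \eta(t)\le(t-p)\epsilon(t).
\end{equation}
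The first bound is obtained as in \eqref{eq:flow}. For the second, only the variables $S_j^k$ with $k\in R_t\setminus R_p$ contribute, and this event has probability $t-p$.

The absence of triangles is used only in the following lemma.
\begin{lemma}
\label{lem:free}
If $G$ is triangle-free and $p\le t\le1$, then $(1-t)\gamma(p)\ge D(t)+\eta(t)+p\,\epsilon(t)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Since $F'=-D$ and $F(1)=0$, we have $F(p)=\int_p^1D$. We can also expand $H(W|S^{R_p})$ by the chain rule in the order of increasing $\tau_j$. Conditioning the $j$th term on $\tau_j=t$ gives
\[F(p)=\int_p^1\sum_j\E H\big(W_j\big|W_{R_t^j},S^{R_p^j}\big)\,dt\le\int_p^1\big(\eta(t)+a(t)\big)\,dt,\]
where the inequality splits $W_j$ into $S_j^{R_t}$ and the remainder. By \eqref{eq:easy} and the monotonicity of $\gamma$,
\[\int_p^1a=q\,a(p)-\int_p^1(1-t)\gamma(t)\,dt\le q\big(\Sigma-p\gamma(p)\big)-F(p).\]
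With $J:=\int_p^1\eta$, the last two displays yield
\begin{equation}
\label{eq:one}
2F(p)\le q\Sigma-pq\,\gamma(p)+J.
\end{equation}
Since $\epsilon$ is nonincreasing, \eqref{eq:easy} and Chebyshev's integral inequality give $J\le\frac q2\int_p^1\epsilon$. Integrating Lemma~\ref{lem:free} over $[p,1]$ therefore gives
\begin{equation}
\label{eq:two}
\frac{q^2}{2}\gamma(p)\ge F(p)+J+\frac{2p}{q}J=F(p)+\frac{1+p}{q}J.
\end{equation}
Eliminating $\gamma(p)$ from \eqref{eq:one} and \eqref{eq:two}, we obtain
\[\frac2qF(p)\le q\Sigma+\Big(1-\frac{2p(1+p)}{q^2}\Big)J.\]
The coefficient of $J$ vanishes when $p^2+4p=1$. So $\sqrt5-2$ is admissible, which proves part 2.

\subsection{Zero and positive thresholds}
Let $G$ have a homomorphism to $G'$. Its fibers contain no edges, so merging the variables of each fiber turns a repair system on $G$ into one on $G'$. Merging does not increase $\sum_iH(W_i)$, and by Lemma~\ref{lem:han}(b) it does not decrease $\E f(R_p)$. Thus every $p$ admissible for $G'$ is admissible for $G$.

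For the pentagon we recall the usual guessing number argument \cite{Riis}. The contents $W_1,W_3,W_4$ determine $W$, so $H(W)\le H(W_1)+H(W_3,W_4)$. By submodularity and repair,
\[H(W)+H(W_3,W_4)\le H(W_2,W_3,W_4)+H(W_3,W_4,W_5)=H(W_2,W_4)+H(W_3,W_5).\]
Adding the two bounds gives $2H(W)\le\sum_iH(W_i)$. So $0$ is admissible, and part 3 is proved.

For part 4 we use the fact, observed in \cite{CDR}, that the Clebsch graph carries a code of dimension $10$. This graph is the Cayley graph of $\mathbb F_2^4$ generated by the four unit vectors and their sum. No three generators add up to zero, so it has no triangle. The character $v\mapsto(-1)^{u\cdot v}$ has adjacency eigenvalue $4-2|u|+(-1)^{|u|}$. This equals $1$ for the ten vectors $u$ of weight $1$ or $2$, and the characters are linearly independent over $\mathbb F_3$.

Let $W$ be uniform on the $\mathbb F_3$-span of these ten characters. Each symbol is the sum of its five neighbors, which are sent in full. In ternary units, $\sum_iH(W_i)=16$ and $f(L)\ge10-5|L|$. Hence $\E f(R_p)\ge10-80p$, which exceeds $8q^2$ for all $p\le1/33$. This completes the proof of Theorem~\ref{thm:value}.

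\subsection{Links inside a site}
\label{subsec:inside}
Suppose now that any two nodes of site $i$ are also joined by a link of capacity $\beta_{ii}$. Extend \eqref{eq:LP} by variables $0\le x_{ii}\le\beta_{ii}$, adding $\sum_i\binom{n_i-\ell_i}{2}x_{ii}$ to the objective and $(n_i-1)x_{ii}$ to the storage used in site $i$.

\begin{proposition}
\label{prop:inside}
Let $h\ge2$. If $n_i/4\le\ell_i\le n_i-h$ for all $i$ and all $\bl\in\Lambda$, then $C_T\le C_s\le\frac{h}{h-1}C_T$ in the extended model.
\end{proposition}
\begin{proof}
The lower bound is proved as before. For the upper bound, regard a secure code as a repair system on the complete graph with vertex set $\cN$. Take $\xi$ from Theorem~\ref{thm:dom} with $p=1/4$. Let $Nx_{ij}$ be the mean of $\xi$ over the pairs of distinct nodes taken from sites $i$ and $j$, including $i=j$. Then $x$ is feasible.

Let $\bar f(\bl)$ be the mean of $f(L)$ over the sets with profile $\bl$. It is convex in each $\ell_i$, because $H(S^L)$ is submodular. By Jensen's inequality, $\bar f(\bl)$ is at most the mean of $f$ when each node of site $i$ is wiretapped independently with probability $\ell_i/n_i$. So for $\bl\in\Lambda$, \eqref{eq:dom} gives
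\[\frac{H(M)}N\le\frac{\bar f(\bl)}N\le\sum_{ij\in\cE}(n_i-\ell_i)(n_j-\ell_j)x_{ij}+\sum_i\Big(1-\frac{\ell_i}{n_i}\Big)^2\binom{n_i}{2}x_{ii}.\]
The coefficient of $x_{ii}$ is at most $\frac12(n_i-\ell_i)^2\le\frac{h}{h-1}\binom{n_i-\ell_i}{2}$.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}
The collapse of the secure exact-repair tradeoff does not need a homogeneous system. For multi-site networks with symmetric links, repair from other sites and $k=n-1$, repair-by-transfer is optimal once a quarter of every site is wiretapped. The constant is sharp exactly for the graphs that contain a triangle.

Several questions remain. The supremum of $\hat p$ over triangle-free graphs lies between $1/33$ and $\sqrt5-2$, and we do not know its value. On a complete graph, we do not know whether \eqref{eq:odds} is the only obstruction when the wiretapped fractions differ. For links inside a site, Proposition~\ref{prop:inside} is only approximate, so our results complement the exact one-site theorem of \cite{YLSY} and do not contain it. Finally, we have not treated data collectors that read fewer than $n-1$ arbitrary nodes.

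\appendices
\section{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}
(a) A secure code is a repair system on the graph of nodes and links. For every $L$ with profile $\bl\in\Lambda$,
\[H(M)=H(M|S^L)\le H(W_{\cN}|S^L).\]
Let $W_i$ collect the contents of site $i$, and let $S_i^j$ collect the repair data from site $i$ to site $j$. As no link lies inside a site, this is a repair system on $G$, and it satisfies \eqref{eq:sizes}. Choose $L$ uniformly among the sets with profile $\bl$, and apply Lemma~\ref{lem:han}(b) with the sites as classes. This gives $H(M)\le\E f(R_{\bl})$.

(b) A \emph{transversal} consists of one node from each site, so there are $\Pi=\prod_in_i$ transversals. For each length $r$, choose a type supported within the support of $W$, such that the types converge to the distribution of $W$ as $r\to\infty$. A \emph{codeword} assigns a sequence of this type to each transversal.

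A node of site $i$ stores the $W_i$-component of the sequence for each of the $\Pi/n_i$ transversals through it. It sends to a node of site $j$ the corresponding $S_i^j$-sequence for each of the $\Pi/(n_in_j)$ transversals through both. Repair is exact, symbol by symbol. By the size estimates for type classes, the alphabets meet the constraints at a scale $N=\Pi r(1+o(1))$. (A variable of entropy zero remains constant.) The number of codewords is $\Omega=2^{\Pi r(H(W)+o(1))}$.

Fix $L$ with profile $\bl$. The set of sites at which a uniformly random transversal meets $L$ is distributed as $R_{\bl}$. Hence Eve's observation takes at most $2^{\Pi r(\E H(S^{R_{\bl}})+o(1))}$ values. Let $K$ be the total number of pairs formed by an allowed $L$ and a value of its observation. The number of sets $L$ does not depend on $r$, so
\[\log(\Omega/K)\ge\Pi r\Big(\min_{\bl\in\Lambda}\E f(R_{\bl})-o(1)\Big).\]

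To obtain perfect secrecy without linearity we use Tverberg's theorem, as was done for quantum codes in \cite{KLV}. The theorem \cite{Tverberg} states that any family of at least $(s-1)K+1$ points in a real affine space of dimension $K-1$ can be divided into $s$ parts whose convex hulls share a point.

Represent a codeword by the vector in $\{0,1\}^K$ that marks its observation for every allowed $L$. These vectors have the same coordinate sum, so the theorem applies with $s=\lceil\Omega/K\rceil$. It gives $s$ distributions on codewords with disjoint supports, under which each $S^L$ has the same distribution. Once the parts are fixed, the probabilities solve a system of linear equations and inequalities with integer coefficients. They can thus be taken rational and generated from a uniform key. Encoding the $s$ messages by these distributions gives a secure code with $H(M)\ge\log(\Omega/K)$. Letting $r\to\infty$ proves (b).

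\section{Proof of Lemma~\ref{lem:blocks}}
\label{app:blocks}
Delete the vertices of $T$ from the blocks, and call the resulting sets $B_1,\ldots,B_r$ in increasing order. Write $B_{<s}:=B_1\cup\cdots\cup B_{s-1}$. For $i\in B_s$, put
\[X_i:=S_i^{B_{<s}},\qquad Y_i:=S_i^{B_s}.\]
Let $X:=(X_i:i\notin T)$ and $Q_s:=(S^T,X,Y_{B_{<s}})$.

We claim that $Q_s$ determines $W_{T\cup B_{<s}}$, and also all the data sent into $B_s$ from outside $B_s$. The first assertion holds for $s=1$ because $S^T$ determines $W_T$. It implies the second, since the data from later blocks are part of $X$. Adding $Y_{B_s}$ then determines $S^{B_s}$ and $W_{B_s}$, which gives the first assertion for $s+1$. In particular $Q_{r+1}$ determines $W$. Hence, with $L=T\cup R_p$,
\begin{equation}
\label{eq:split}
f(L)\le\sum_{i\notin T}H(X_i|S^L)+\sum_{s=1}^rH(Y_{B_s}|Q_s,S^L).
\end{equation}

Consider the first sum, and let $i\in B_s$. If $i\in R_p$, then $S^L$ determines $W_i$ and the term vanishes. Otherwise it is at most $H(X_i|S_i^{R_p\cap B_{<s}},S_i^T)$. The event $i\notin R_p$ is independent of $R_p\cap B_{<s}$. So Lemma~\ref{lem:han}(a) and the chain rule give
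\begin{equation}
\label{eq:cross}
\E H(X_i|S^L)\le q^2H(X_i|S_i^T)\le q^2\sum_{j\in B_{<s}}e_{ij}.
\end{equation}
The last step holds because every vertex smaller than $j\in B_{<s}$ lies in $T\cup B_{<s}$.

For the second sum, condition on a value of $Q_s$; note that $Q_s$ does not depend on $R_p$. By the claim, the contents $Y_i$ and the data $S_i^j$ with $i,j\in B_s$ then form a repair system on $G$, with all other variables taken to be constant. Apply \eqref{eq:adm} to this system and average over $Q_s$. Since $S^L$ includes $S_{B_s}^{R_p\cap B_s}$,
\begin{equation}
\label{eq:within}
\E H(Y_{B_s}|Q_s,S^L)\le\frac{q^2}{2}\sum_{i\in B_s}H(Y_i|Q_s)
\le\frac{q^2}{2}\sum_{i\in B_s}H(Y_i|S_i^T,X_i)\le\frac{q^2}{2}\sum_{i\in B_s}\sum_{j\in B_s}e_{ij}.
\end{equation}
Substituting \eqref{eq:cross} and \eqref{eq:within} into \eqref{eq:split} proves the lemma.

\section{Proof of Lemma~\ref{lem:six}}
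\label{app:six}
Since $S^{[j-1]}$ determines $W_{[j-1]}$, we have $H(S^j|W_j,S^{[j-1]})\le H(S^j|W_j,W_{[j-1]})$. As $S^j$ determines $W_j$, this can be written as
\[H(W_j|W_{[j-1]})+H(S^j|S^{[j-1]})\le H(S^j|W_{[j-1]})+H(W_j|S^{[j-1]}).\]
The left-hand sides sum to $2H(W)$. The right-hand side is at most
\[H\big(S^j\big|S^j_{[j-1]}\big)+H(W_j)-H\big(S_j^{[j-1]}\big).\]
The variables $S_j^{[j-1]}$, $j\in\cV$, together determine $W_1,W_2,\ldots$ in turn, so their entropies sum to at least $H(W)$. Therefore
\[3H(W)\le\sum_jH(W_j)+\sum_jH\big(S^j\big|S^j_{[j-1]}\big).\]
Add the same inequality for the reversed order. For each $j$, the two conditional entropies have the form $H(Y|X)$ and $H(X|Y)$ with $(X,Y)=S^j$. Their sum is at most $H(S^j)$, and the lemma follows.

\section{Proof of Lemma~\ref{lem:free}}
\label{app:free}
Fix $j$, and let $\Gamma$ be the set of its neighbors. Put $T=R_p^j$, $U=R_t^j$ and $Q=(W_U,S^{T\setminus\Gamma})$. We bound $H(S^j|Q)$ from both sides.

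Let $i\in\Gamma$. Since $G$ has no triangle, $i$ has no neighbor in $\Gamma$, so $Q$ determines $S_i^T$. If $i\in U$, then $Q$ also determines $S_i^j$. Hence
\[H(S^j|Q)\le\sum_{i\in\Gamma\setminus U}H(S_i^j|S_i^T).\]
The $i$th term does not depend on $\tau_i$, and $i\notin U$ with probability $1-t$. Thus $\sum_j\E H(S^j|Q)\le(1-t)\gamma(p)$.

On the other hand, $S^j$ determines $S_j^U$, and $T\subseteq U$. So
\begin{align*}
H(S^j|Q)&=H(S_j^T|Q)+H(S_j^U|Q,S_j^T)+H(S^j|Q,S_j^U)\\
&\ge\sum_{k\in T\cap\Gamma}H\big(S_j^k\big|W_U,S^{T\setminus\{k\}}\big)+H(S_j^U|W_U,S^T)+H(S^j|S^U).
\end{align*}
For the first term we used the chain rule, together with the fact that $(W_U,S^{T\setminus\{k\}})$ determines both $Q$ and $S_j^{T\setminus\{k\}}$ when $k\in\Gamma$. In the other two terms we only strengthened the conditioning.

Take expectations and sum over $j$. The event $k\in T$ has probability $p$, and on it the $k$th summand equals $H(S_j^k|W_k,W_{R_t^{jk}},S^{R_p^{jk}})$, which does not depend on $\tau_k$. The same entropy is zero for $k\notin\Gamma$. The three terms therefore give $p\,\epsilon(t)$, $\eta(t)$ and $D(t)$, which proves the lemma.

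\begin{thebibliography}{99}
\bibitem{Dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{Pawar} S.~Pawar, S.~El~Rouayheb, and K.~Ramchandran, ``Securing dynamic distributed storage systems against eavesdropping and adversarial attacks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\bibitem{SRK} N.~B. Shah, K.~V. Rashmi, and P.~V. Kumar, ``Information-theoretically secure regenerating codes for distributed storage,'' arXiv:1107.5279.
\bibitem{Tandon} R.~Tandon, S.~Amuru, T.~C. Clancy, and R.~M. Buehrer, ``Towards optimal secure distributed storage systems with exact repair,'' arXiv:1310.0054.
\bibitem{Shao} S.~Shao, T.~Liu, C.~Tian, and C.~Shen, ``On the tradeoff region of secure exact-repair regenerating codes,'' arXiv:1701.03023.
\bibitem{YLSY} F.~Ye, S.~Liu, K.~W. Shum, and R.~W. Yeung, ``On secure exact-repair regenerating codes with a single Pareto optimal point,'' arXiv:1805.02989.
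\bibitem{RBT} N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
\bibitem{Elmahdy} A.~Elmahdy, M.~Kleckler, and S.~Mohajer, ``Secure determinant codes for distributed storage systems,'' arXiv:2201.00313.
\bibitem{Tian} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{Ernvall} T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415.
\bibitem{Choi} B.~Choi, J.~Sohn, S.~W. Yoon, and J.~Moon, ``Secure clustered distributed storage against eavesdroppers,'' arXiv:1702.07498.
\bibitem{Prakash} N.~Prakash, V.~Abdrashitov, and M.~M\'edard, ``The storage vs repair-bandwidth trade-off for clustered storage systems,'' arXiv:1701.04909.
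\bibitem{Agarwal} A.~Agarwal and A.~Mazumdar, ``Security in locally repairable storage,'' arXiv:1503.04244.
\bibitem{Riis} S.~Riis, ``Graph entropy, network coding and guessing games,'' arXiv:0711.4175.
\bibitem{Mazumdar} A.~Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.
\bibitem{Baber} R.~Baber, D.~Christofides, A.~N. Dang, S.~Riis, and E.~R. Vaughan, ``Graph guessing games and non-Shannon information inequalities,'' arXiv:1410.8349.
\bibitem{CDR} P.~J. Cameron, A.~N. Dang, and S.~Riis, ``Guessing games on triangle-free graphs,'' arXiv:1410.2405.
\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, 1984.
\bibitem{Polya} G.~P\'olya, ``Remarks on characteristic functions,'' in \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, 1949.
\bibitem{RR} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2007.
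\bibitem{KLV} E.~Knill, R.~Laflamme, and L.~Viola, ``Theory of quantum error correction for general noise,'' \emph{Phys. Rev. Lett.}, vol.~84, 2000.
\bibitem{Tverberg} H.~Tverberg, ``A generalization of Radon's theorem,'' \emph{J. London Math. Soc.}, vol.~41, 1966.
\end{thebibliography}
\end{document}
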